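# An elementary proof of convergence for the extended Zermelo model

Claude

*Autonomous unpublished manuscript*

Conner and Grant extended Zermelo's model for paired comparisons to arbitrary nonnegative outcome matrices by adding ε to every off-diagonal entry. Using the triangulation of semi-algebraic sets, they proved that as ε ↓ 0 the normalized strengths converge, the ranking becomes constant, and the base-ε logarithms of the strengths converge. In this paper, we give a short proof of all three statements from convexity, a count of monomials and the connectedness of intervals. The same argument shows that the ranking changes only finitely often for ε > 0 and that the limiting exponents are rational.

## 1 Introduction

Suppose that comparisons among $n$ objects are recorded in a nonnegative *outcome matrix* $A=(a_{ij})$, with $a_{ij}$ counting the wins of object $i$ over object $j$. Zermelo [15], and later Bradley and Terry [5], modelled such data by giving each object a strength $r_i>0$ and letting $i$ beat $j$ with probability $r_i/(r_i+r_j)$. Maximum likelihood determines the strengths, up to a common factor, exactly when $A$ is irreducible [7, 15]. One undefeated object is enough to violate this condition.

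To rank the objects in every case, Conner and Grant [6] considered

$$P(r,\varepsilon):=\prod_{i,j=1}^n\left(\frac{r_i}{r_i+r_j}\right)^{a_{ij}(\varepsilon)},\qquad a_{ij}(\varepsilon):=a_{ij}+\varepsilon(1-\delta_{ij}),\tag{1.1}$$

where $\delta_{ij}$ is the Kronecker delta, and let $\varepsilon\downarrow0$. Their model rests on the following three theorems, which we number as in [6]. In each of them, $A$ is any real $n\times n$ matrix with nonnegative entries.

**Theorem 1.1** *For each $\varepsilon>0$, the function $P(\cdot,\varepsilon)$ has exactly one maximizer $r(\varepsilon)$ among the vectors with positive entries satisfying $r_1^2+\dots+r_n^2=1$. Moreover, $r(\varepsilon)$ converges as $\varepsilon\downarrow0$.*

**Definition** For $\varepsilon>0$, write $i\preceq_\varepsilon j$ when $r_i(\varepsilon)\leqslant r_j(\varepsilon)$.

Different strengths may have the same limit, so Theorem 1.1 does not show that this ordering settles down. That is the content of the next result.

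**Theorem 1.2** *There is a finite set $Z\subset(0,\infty)$ such that $\preceq_\varepsilon$ is constant on each interval of $(0,\infty)\setminus Z$. In particular, it is constant on some interval $(0,\varepsilon_0)$.*

The third result concerns the orders of magnitude of the strengths.

**Theorem 1.3** *For each $i$, the exponent $p_i(\varepsilon):=\log_\varepsilon r_i(\varepsilon)$ converges to a rational number as $\varepsilon\downarrow0$.*

The finite set in Theorem 1.2 and the rationality in Theorem 1.3 are small additions to the statements in [6]. Both also follow from general semi-algebraic theory; our contribution is the proof.

Conner and Grant obtain uniqueness from a Hessian computation and the Mountain Pass Theorem. Their convergence proofs rely on the local connectedness of semi-algebraic sets, which they draw from Hironaka's triangulation theorem [9]. For the exponents they also need a separate estimate on ratios of strengths. One could instead quote the Tarski–Seidenberg theorem and the Puiseux expansion of semi-algebraic functions [4], as in the approach of Bewley and Kohlberg [3] to stochastic games, but the difficulty then lies in the quoted theorems. Later studies of this perturbation and its variants by Yan [14] and Glickman [8] concentrate on fixed positive $\varepsilon$.

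The proof given here uses none of this machinery. We award each object $i<n$ an extra $y_i$ wins over object $n$. The likelihood equations are hard to solve for the strengths, but they are trivial to solve for the $y_i$. Hence $y_1,\dots,y_{n-1}$, $\varepsilon$ and any one rational function of the strengths are $n+1$ rational functions of only $n$ variables, and they must satisfy a polynomial relation. Removing the extra wins leaves a polynomial equation in two variables, from which all three theorems can be read off.

The ingredients have earlier sources. Convexity in logarithmic coordinates is standard for this model (see Hunter [10]), and the algebraic dependence of $n+1$ polynomials in $n$ variables is classical (see Perron [11]). The closest precedent for our method is in elementary proofs of Bézout's inequality, where such a dependence is combined with a perturbation of the equations that keeps it from degenerating. See Wooley [13], the exposition in [2], and Płoski [12]. In our setting, continuity of the maximizer takes the place of their Jacobian hypothesis. Attia and Oliu-Barton [1] deduce the convergence of discounted game values from bivariate polynomial equations, much as we do in Lemma 2.4(a). Lemma 2.4(c) is the first step of Newton's polygon method. Everything that we use from these sources is proved below.

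In §2, we prove Theorems 1.1–1.3. In §3, we note that the proof also covers other perturbations, provided that they make the outcome matrix irreducible.

## 2 Proofs of convergence theorems

The case $n=1$ is trivial, so let $n\geqslant2$. All polynomials have real coefficients.

### 2.1 The maximizer

Let $\Omega:=[0,\infty)^{n-1}\times(0,\infty)$. For $(y,\varepsilon)\in\Omega$ and $i\neq j$, set

$$b_{ij}:=\begin{cases}a_{ij}+\varepsilon+y_i&\text{if }j=n,\\ a_{ij}+\varepsilon&\text{otherwise.}\end{cases}$$

Since $P$ is unchanged when all strengths are multiplied by the same factor, we may work with strength vectors $x=(e^{u_1},\dots,e^{u_n})$, where $u\in\mathbf R^{n-1}$ and $u_n:=0$. Thus $x_n=1$ throughout. Define

$$\Phi(u,y,\varepsilon):=\sum_{i\neq j}b_{ij}\log\left(1+e^{u_j-u_i}\right).$$

Then $\Phi(u,0,\varepsilon)$ equals $-\log P(x,\varepsilon)$, up to a constant coming from the diagonal of $A$.

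**Lemma 2.1** *For each $(y,\varepsilon)\in\Omega$, the function $\Phi(\cdot,y,\varepsilon)$ has a unique minimizer $u(y,\varepsilon)$, and this minimizer is continuous on $\Omega$.*

**Proof** The function $s\mapsto\log(1+e^s)$ is strictly convex and exceeds $\max\{s,0\}$. So every term of $\Phi$ is positive and convex in $u$. For $i<n$, the terms indexed by $(i,n)$ and $(n,i)$ add up to a strictly convex function of $u_i$ that is at least $\varepsilon|u_i|$. Hence $\Phi$ is strictly convex in $u$, and

$$\Phi(u,y,\varepsilon)\geqslant\varepsilon\sum_{i<n}|u_i|.\tag{2.1}$$

It therefore has exactly one minimizer.

Let $(y^k,\varepsilon^k)\to(y,\varepsilon)$ in $\Omega$, and put $u^k:=u(y^k,\varepsilon^k)$. For every $v\in\mathbf R^{n-1}$,

$$\Phi(u^k,y^k,\varepsilon^k)\leqslant\Phi(v,y^k,\varepsilon^k).$$

Taking $v=0$ and using (2.1) shows that $(u^k)$ is bounded. Passing to the limit shows that each of its limit points minimizes $\Phi(\cdot,y,\varepsilon)$. Thus $u^k\to u(y,\varepsilon)$. □

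Let $x(y,\varepsilon)$ be the strength vector corresponding to $u(y,\varepsilon)$, and let $|\cdot|$ denote the Euclidean norm. By Lemma 2.1, the maximizer in Theorem 1.1 exists, is unique, and is given by

$$r(\varepsilon)=\frac{x(0,\varepsilon)}{|x(0,\varepsilon)|}.\tag{2.2}$$

### 2.2 A polynomial equation

**Lemma 2.2** *Let $g_1,\dots,g_{n+1}$ and $h$ be polynomials in $n$ variables. There is a nonzero polynomial $K$ such that $K(g_1/h,\dots,g_{n+1}/h)=0$ wherever $h\neq0$.*

**Proof** Let $d$ bound the degrees of the given polynomials. For a positive integer $N$, consider the $N^{n+1}$ products

$$\prod_{k=1}^{n+1}g_k^{m_k}h^{N-m_k},\qquad 0\leqslant m_1,\dots,m_{n+1}<N.$$

Each has degree at most $(n+1)dN$, so they lie in a space of dimension at most $((n+1)dN+1)^n$. For large $N$ they are therefore linearly dependent. Dividing a nontrivial linear relation by $h^{(n+1)N}$ gives $K$. □

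The next lemma is the main step.

**Lemma 2.3** *Let $Q(x)$ be a quotient of polynomials in $x_1,\dots,x_{n-1}$ whose denominator does not vanish when these variables are positive. There is a nonzero polynomial $H(t,z)$ such that*

$$H\big(\varepsilon,Q(x(0,\varepsilon))\big)=0\qquad\text{for all }\varepsilon>0.$$

**Proof** At $x=x(y,\varepsilon)$ we have, for each $i<n$,

$$0=\frac{\partial\Phi}{\partial u_i}=\sum_{j\neq i}\frac{b_{ji}x_i-b_{ij}x_j}{x_i+x_j}.$$

The vector $y$ enters this equation only through $b_{in}$, which contributes the term $-y_i/(x_i+1)$. Hence

$$y_i=Y_i(x,\varepsilon):=(x_i+1)\sum_{j\neq i}\frac{(a_{ji}+\varepsilon)x_i-(a_{ij}+\varepsilon)x_j}{x_i+x_j}.\tag{2.3}$$

Now $Y_1,\dots,Y_{n-1},\varepsilon,Q$ are $n+1$ rational functions of the $n$ variables $x_1,\dots,x_{n-1},\varepsilon$. They have a common denominator that does not vanish for positive $x$. Apply Lemma 2.2 to them and substitute $x=x(y,\varepsilon)$. By (2.3), we obtain a nonzero polynomial $K$ with

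$$K\big(y_1,\dots,y_{n-1},\varepsilon,Q(x(y,\varepsilon))\big)=0\qquad\text{on }\Omega.\tag{2.4}$$

Divide $K$ by the highest power of $y_1$ that divides it. The quotient still satisfies (2.4) where $y_1>0$. By the continuity in Lemma 2.1, it also does so where $y_1=0$. Setting $y_1=0$ in the quotient thus leaves a *nonzero* polynomial in the remaining variables that satisfies (2.4) on the face $y_1=0$ of $\Omega$. Repeating this step for $y_2,\dots,y_{n-1}$ produces $H$. □

### 2.3 Passage to the limit

**Lemma 2.4** *Let $f:(0,\infty)\to\mathbf R$ be continuous, and suppose that $H(t,f(t))=0$ for all $t>0$, where $H(t,z)$ is a nonzero polynomial.*

(a) *If $f$ is bounded, then $f(t)$ converges as $t\downarrow0$.*

(b) *There is a finite set such that the sign of $f$ (positive, negative or zero) is constant on each interval of $(0,\infty)$ that avoids this set.*

(c) *If $f$ is positive, then $\log_tf(t)$ converges to a rational number as $t\downarrow0$.*

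**Proof** We use the following observation twice. If the distance from a continuous function to a finite set tends to $0$ as $t\downarrow0$, then the function converges to a point of that set. Indeed, for small $t$ it stays in a union of disjoint intervals about those points, and by the intermediate value theorem it stays in just one of them.

(a) Write $H=t^mG$ with $G(0,z)\not\equiv0$. Then $G(t,f(t))=0$ for $t>0$, so every limit point of $f(t)$ as $t\downarrow0$ is one of the finitely many roots of $G(0,\cdot)$. Since $f$ is bounded, the observation applies.

(b) This time write $H=z^mG$ with $G(t,0)\not\equiv0$, and let $I$ be an interval containing none of the finitely many roots of $G(\cdot,0)$. Suppose that $f(t_0)=0$ for some $t_0\in I$. For $t$ near $t_0$ we have $G(t,f(t))\neq0$, so the equation $f(t)^mG(t,f(t))=0$ forces $f(t)=0$. The zero set of $f$ is therefore both open and closed in $I$. Hence $f$ either vanishes throughout $I$ or has no zero in $I$, and in the latter case it keeps one sign.

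(c) Write $H=\sum c_{k\ell}t^kz^\ell$, listing only its $N$ nonzero terms. For $0<t<1$, put $p(t):=\log_tf(t)$. The $N$ nonzero numbers $c_{k\ell}t^{k+\ell p(t)}$ add up to $0$. So $N\geqslant2$, and in absolute value the largest of them is at most $N$ times the second largest. Taking logarithms, we find distinct pairs $(k,\ell)$ and $(k',\ell')$, which may depend on $t$, such that

$$\big|k-k'+(\ell-\ell')p(t)\big|\leqslant\frac{C}{|\log t|},$$

where $C$ depends only on $H$. For small $t$ the right side is less than $1$, which rules out $\ell=\ell'$. Thus $p(t)$ lies within $C/|\log t|$ of one of the finitely many rational numbers $(k'-k)/(\ell-\ell')$, and the observation applies again. □

By Lemmas 2.1 and 2.3, we may apply Lemma 2.4 to $f(\varepsilon)=Q(x(0,\varepsilon))$ for any $Q$ as in Lemma 2.3.

**Proof of Theorem 1.1** Existence and uniqueness were shown in §2.1. Take $Q=x_i^2/|x|^2$, so that $f=r_i^2$ by (2.2). Lemma 2.4(a) shows that $r_i^2$ converges, and hence so does $r_i$. □

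**Proof of Theorem 1.2** Take $Q=x_i-x_j$, so that $f$ has the same sign as $r_i-r_j$. Let $Z$ be the union, over all pairs $i,j$, of the finite sets given by Lemma 2.4(b). □

**Proof of Theorem 1.3** Apply Lemma 2.4(c) to $f=r_i^2$ and divide by $2$. □

**Remark** The limiting exponents need not be integers. Let $n=3$, and let $a_{12}=1$ be the only nonzero entry of $A$. The likelihood equations give $x(0,\varepsilon)=(s,1/s,1)$, where $2\varepsilon(s^3-1)=s+1$. This is an equation of the kind provided by Lemma 2.3. It yields $s\sim(2\varepsilon)^{-1/2}$, so $(p_1,p_2,p_3)\to(0,1,1/2)$.

## 3 Related models

Conner and Grant [6, §5] also ask about other perturbations. Two of their suggestions are to perturb only the pairs that were actually compared, and to link every object to an additional phantom object. These models are studied in [14] and [8], respectively. Our proof needs only a small change to cover them.

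**Theorem 3.1** *Let $A$ and $W=(w_{ij})$ be nonnegative $n\times n$ matrices such that $A+W$ is irreducible. Then Theorems 1.1–1.3 hold with $a_{ij}(\varepsilon):=a_{ij}+\varepsilon w_{ij}$ in (1.1).*

**Proof** Replace $a_{ij}+\varepsilon$ by $a_{ij}+\varepsilon w_{ij}$ throughout §2. Only the strict convexity of $\Phi$ and the bound (2.1) need to be checked again.

Call $(i,j)$ an *edge* if $i\neq j$ and $a_{ij}+w_{ij}>0$. By irreducibility, any object can be reached from any other along a directed path of edges. Two different vectors $u$ therefore give different values of $u_j-u_i$ on some edge, so $\Phi$ is strictly convex in $u$.

Let $\beta(\varepsilon)$ be the least value of $a_{ij}+\varepsilon w_{ij}$ over all edges; it is positive and continuous for $\varepsilon>0$. The term of $\Phi$ belonging to an edge $(i,j)$ is at least $\beta(\varepsilon)\max\{u_j-u_i,0\}$. Summing along a simple path from $n$ to $k$ if $u_k\geqslant0$, or from $k$ to $n$ if $u_k<0$, gives $\Phi\geqslant\beta(\varepsilon)|u_k|$ for every $k$. This bound serves in place of (2.1). □

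The hypothesis always holds for the phantom model, with the phantom counted as one of the objects. When only compared pairs are perturbed, it holds exactly when the undirected graph of comparisons is connected.
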